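# Worst-Case Feature-Space Measure of SVM Quality Under Interval Uncertainty: Algorithms and Conditional Lower Bounds for the Linear Kernel

Claude

*Autonomous unpublished manuscript*

**Summary.** Nguyen, Ho, and Kreinovich studied three measures of classification quality under interval uncertainty and proved that the ranges of two of them are NP-hard to compute. We study the third one, the feature-space measure (FSM), for the linear kernel and at least three examples per class. Suppose that each coordinate of the difference between the class centers is known up to a factor $\Lambda$. If no single example dominates this difference, then the worst-case FSM can be approximated in polynomial time within a factor that tends to $\sqrt{\pi/2}$ as $\Lambda\to1$. Every factor below $\sqrt{\pi/2}$ is NP-hard for every $\Lambda>1$. For arbitrary $\Lambda$, we give an algorithm with factor $O(\sqrt\Lambda)$. Under the Small-Set Expansion Hypothesis and P $\ne$ NP, the exponent $1/2$ is optimal. Both lower bounds hold even when the nominal data fit perfectly.

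## 1 Formulation of the Problem

*Measures of classification quality.* Before relying on a Support Vector Machine, we would like to know how well the classes are separated in its feature space. Three measures of this separation are considered in [10]: kernel target alignment (KTA), the class separability measure (CSM), and the feature-space measure (FSM) introduced in [9].

*FSM for the linear kernel.* Let the examples $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$ be the rows of a matrix $X$, with labels $y_i=\pm1$. Throughout, the class sizes $n^+$ and $n^-$ are at least 3. Put $\mu_i=1/n^+$ for positive examples and $\mu_i=1/n^-$ for negative ones. The difference between the class centers is
$$w=w(X)=\sum_i\mu_iy_ix^{(i)}.$$

For $p\in\mathbb R^n$, let $p^\circ$ be obtained by subtracting from each $p_i$ the mean of $p$ over the class of $i$. The sum of the two sample standard deviations is the seminorm
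$$N(p)=\sqrt{\frac{\sum_{y_i=1}(p_i^\circ)^2}{n^+-1}}+\sqrt{\frac{\sum_{y_i=-1}(p_i^\circ)^2}{n^--1}}.$$
FSM divides the scatter in the direction of $w$ by the length of $w$:
$$F(X)=\frac{N(Xw)}{\|w\|^2}.$$
Small values are good, and $F=0$ means a perfect fit.

*Need for a guaranteed bound.* In practice, we only have rational nominal values $\widetilde X_{ik}$ and error bounds $\Delta_{ik}$. The quality that we can guarantee is
$$\overline F=\max\{F(X):|X_{ik}-\widetilde X_{ik}|\le\Delta_{ik}\text{ for all }i,k\}.$$
An algorithm *approximates $\overline F$ within a factor $\alpha$* if it returns $U$ with $\overline F\le U\le\alpha\overline F$.

*What is known.* The paper [10] proposes linearization for small errors. For general errors, it proves NP-hardness of the exact ranges of KTA and CSM, by a reduction from the partition problem. It gives no hardness result for FSM. Its linearization also needs derivatives, and FSM is in general not differentiable at a perfect fit.

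Related hardness results concern the variance [5] and the $t$-ratio [3] of one-dimensional interval data. For polynomials on intervals of width $\varepsilon$, range estimation is asymptotically feasible to first order and becomes hard at order $\varepsilon^2$ [7]. We know of no earlier approximation guarantee or constant-factor lower bound for $\overline F$.

*How to describe the size of the uncertainty.* Let $\widetilde w=w(\widetilde X)$. We call the data a *$\Lambda$-instance* if $\widetilde w\neq0$ and
$$\max|w_k|\le\Lambda\min|w_k|\quad\text{for every }k,$$
where both extrema are over all possible $X$. Equivalently, we always have $|w_k-\widetilde w_k|\le\eta|\widetilde w_k|$, where $\eta=(\Lambda-1)/(\Lambda+1)$.

We call the data *outlier-free* if deleting any one example changes each $\widetilde w_k$ by at most $|\widetilde w_k|/2$. Equivalently, each $\widetilde X_{ik}$ is within $(\mu_i^{-1}-1)|\widetilde w_k|/2$ of its class mean.

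*What we prove.* In the following table, $\varepsilon>0$ is an arbitrarily small constant.

| Uncertainty | Factor attainable in polynomial time | NP-hard factor |
|---|---|---|
| $\Lambda$ close to 1 | $\sqrt{\pi/2}+\varepsilon+O(\Lambda-1)$, for outlier-free data (Theorem 1) | $\sqrt{\pi/2}-\varepsilon$, for every $\Lambda>1$ (Theorem 3) |
| $\Lambda$ large | $O(\sqrt\Lambda)$ (Theorem 2) | $\Lambda^{1/2-\varepsilon}$, under the Small-Set Expansion Hypothesis (Theorem 4) |

Both lower bounds hold for outlier-free data.

## 2 How to Bound the Worst-Case FSM: Algorithms for Small and for Large Uncertainty

*Preliminary observations.* A feature with $w_k\equiv0$ does not affect $F$, and neither does changing the sign of a feature. So we assume that all $w_k$ are always positive.

Write $\|p\|_\mu^2=\sum_i\mu_ip_i^2$. Since $n^\pm\ge3$,
$$\|p^\circ\|_\mu\le N(p)\le\sqrt3\,\|p\|_\mu.\tag{1}$$
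For any $v^{(1)},\dots,v^{(n)}\in\mathbb R^n$, averaging the square of the first inequality over independent random signs gives
$$\max_{\zeta\in\{-1,1\}^n}N\Big(\sum_i\zeta_iv^{(i)}\Big)\ge\Big(\sum_i\mu_i\big((v^{(i)})^\circ_i\big)^2\Big)^{1/2}.\tag{2}$$
We denote the coordinate vectors by $e_i$ and put $\kappa=\sqrt{\pi/2}$.

*Small uncertainty: main idea.* We linearize the vector $Xw$ inside the seminorm $N$. It then remains to maximize a sum of two Euclidean norms over a cube.

For one norm, Nesterov's semidefinite relaxation [8] gives the factor $\kappa$. For two norms, the analogous relaxation can lose $\sqrt2>\kappa$: for $|z_1+z_2|+|z_1-z_2|$, it gives $2\sqrt2$ instead of 2. We therefore search for a relaxed solution whose Gaussian rounding has concentrated norms. Forcing the rounding to concentrate is also the strategy for simultaneous Max-Cut [1]. Using a squared norm to make a relaxed solution correlate with the true one is an idea from list-decodable regression [6].

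**Lemma 1.** *Let $\ell_j=(\ell_j^+,\ell_j^-)$ be rational vectors, each split into two blocks, and let*
$$H=\max_{|z_j|\le1}\Big(\Big\|\sum_jz_j\ell_j^+\Big\|+\Big\|\sum_jz_j\ell_j^-\Big\|\Big).$$
*For $0<\varepsilon<1$, we can approximate $H$ within $\kappa+\varepsilon$ deterministically, in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size.*

**Proof.** Assume that some $\ell_j\ne0$. By duality,
$$H=\max\Big\{\sum_j|\langle\ell_j,u\rangle|:\ \|u^+\|\le1,\ \|u^-\|\le1\Big\}.$$
Let $u$ be a maximizer. Let $\mathcal M$ be the set of positive semidefinite matrices whose two diagonal blocks have trace at most 1. The function $f(M)=\sum_j\sqrt{\ell_j^TM\ell_j}$ is concave on $\mathcal M$, and $f(uu^T)=H$.

1°. We first show that if the second largest eigenvalue of $M\in\mathcal M$ is at most $\sigma^2$, then
$$f(M)\le\kappa(1+\sigma)H.\tag{3}$$

Let $g,g'$ be independent standard normal variables. The function $h(s)=\mathbb E|\sqrt s+g|$ has the decreasing derivative $\Pr(|g|\le\sqrt s)/(2\sqrt s)$, so it is concave. Hence
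$$\mathbb E|a+g|=h(a^2)\ge\mathbb E\,h(a^2g'^2)=\mathbb E|ag'+g|=\sqrt{a^2+1}/\kappa.$$
By scaling, every normal variable $Z$, with any mean, satisfies $\mathbb E|Z|\ge\sqrt{\mathbb EZ^2}/\kappa$.

Split off the top eigenvector of $M$ to get $M=bb^T+\Sigma$ with $0\preceq\Sigma\preceq\sigma^2I$. Let $\xi$ be Gaussian with mean $b$ and covariance $\Sigma$. Then
$$f(M)/\kappa\le\mathbb E\sum_j|\langle\ell_j,\xi\rangle|\le H\cdot\mathbb E\max(\|\xi^+\|,\|\xi^-\|).$$
Each $\|\xi^\pm\|$ has mean at most 1. By the Gaussian Poincaré inequality, its variance is at most $\sigma^2$, so its expected excess over its mean is at most $\sigma/2$. This proves (3).

Since $\operatorname{tr}M\le2$, we may always take $\sigma=1$. Thus maximizing $f$ determines $H$ within a factor 3, and we rescale so that $1\le H\le3$.

2°. Put $A=4/\varepsilon^3$. For a vector $c$, consider the concave maximization problem
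$$\Psi(c)=\max_{M\in\mathcal M}\big(f(M)-A\|M-cc^T\|_F^2\big).$$
By Weyl's inequality, (3) applies with $\sigma^2=\|M-cc^T\|_F$. Therefore, for every $c$,
$$\Psi(c)\le\kappa H+\max_{\sigma\ge0}(4\sigma-A\sigma^4)\le\kappa H+4\varepsilon.\tag{4}$$

3°. We now find $c$ with $\Psi(c)\ge H-\varepsilon$. Let $M$ attain $\Psi(c)$, and let $D=M-cc^T$. Optimality along the segment from $M$ to $uu^T$, together with concavity, gives $H-f(M)\le2A\langle D,uu^T-M\rangle$. Consequently,
$$\Psi(c)\ge H-2A\langle D,uu^T-cc^T\rangle=H-2A(u+c)^TD(u-c).$$

Suppose that $\|u-c\|\le\sqrt2$ and $\Psi(c)<H-\varepsilon$. Then $\|u+c\|\le5$ and $\|D\|_F\le10$. With $s=\varepsilon/(120A)$, we get $\|D(u-c)\|>12s$. For orthonormal eigenvectors $v_j$ of $D$ with eigenvalues $\lambda_j$, this says
$$\sum_j\lambda_j^2\langle v_j,u-c\rangle^2>144s^2.$$
The terms with $|\lambda_j|<s$ contribute at most $2s^2$. The terms with $|\langle v_j,u-c\rangle|<s$ contribute at most $100s^2$. So for some $j$, both absolute values are at least $s$. Replacing $c$ by one of $c\pm sv_j$ then decreases $\|u-c\|^2$ by at least $s^2$.

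The algorithm starts at $c=0$ and explores, to depth $\lceil3/s^2\rceil$, all moves $c\pm sv_j$ with $|\lambda_j|\ge s$. There are $O(1/s)$ moves per node, since $D$ has at most one negative eigenvalue and its positive eigenvalues sum to at most 2. Initially $\|u-c\|^2\le2$, so some explored node has $\Psi(c)\ge H-\varepsilon$.

We return $\varepsilon$ plus the largest value of $\Psi$ found. By (4), this number lies in $[H,(\kappa+5\varepsilon)H]$.

The constants and the depth leave room for rounding errors of size $s^{O(1)}$. The objective is strongly concave, so the ellipsoid method finds $\Psi(c)$ and $D$ to this accuracy in polynomial time. An eigendecomposition of any sufficiently close symmetric matrix can replace that of $D$. Rescaling $\varepsilon$ completes the proof. ∎

**Theorem 1.** *Let $1<\Lambda<7/5$ and let $\varepsilon>0$ be fixed. For outlier-free $\Lambda$-instances, $\overline F$ can be approximated in polynomial time within the factor*
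$$\Big(\sqrt{\pi/2}+\varepsilon\Big)\cdot\Lambda^2\cdot\frac{7\Lambda-5}{7-5\Lambda}.$$

**Proof.** Write $X=\widetilde X+E$ and $\delta=w(E)$, so that $w=\widetilde w+\delta$. Let
$$B=\max_{|E_{ik}|\le\Delta_{ik}}N(\widetilde X\widetilde w+\widetilde X\delta+E\widetilde w).$$
Multiply the constant term by a new variable $z_0\in[-1,1]$. By convexity and symmetry, the maximum does not change. Thus Lemma 1 approximates $B$. Taking $z_0=0$ also shows that $N(\widetilde X\delta+E\widetilde w)\le B$.

We must compare the omitted term $E\delta$ with $B$. Put $g_i=\sum_k\Delta_{ik}\widetilde w_k$, so that $|(E\delta)_i|\le\eta g_i$. For the choice $E_{ik}=\zeta_i\Delta_{ik}$, we have $\widetilde X\delta+E\widetilde w=\sum_i\zeta_iv^{(i)}$, where
$$v^{(i)}=g_ie_i+\mu_iy_i\sum_k\Delta_{ik}\widetilde Xe_k.$$
Since the data are outlier-free,
$$(v^{(i)})^\circ_i\ge(1-\mu_i)g_i-(1-\mu_i)g_i/2\ge g_i/3.$$
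By (2), $\|g\|_\mu\le3B$. By (1), every possible $E$ therefore satisfies $N(E\delta)\le6\eta B$. Hence
$$\frac{(1-6\eta)B}{(1+\eta)^2\|\widetilde w\|^2}\le\overline F\le\frac{(1+6\eta)B}{(1-\eta)^2\|\widetilde w\|^2}.$$
The ratio of these two bounds is $\Lambda^2(7\Lambda-5)/(7-5\Lambda)$. ∎

*Large uncertainty: main idea.* Now the quadratic term can dominate. We expand around the corner of the box at which all $w_k$ are smallest. This makes the quadratic term nonnegative, up to the class labels, and we can then estimate it by sorting the examples.

We use Nesterov's theorem [8] in the following form: for $Q,Z\succeq0$, some vector with $z_j=\pm\sqrt{Z_{jj}}$ satisfies $z^TQz\ge\frac2\pi\langle Q,Z\rangle$. It follows that semidefinite programming approximates
$$\max\Big\{\|Gz\|:\ |z_j|\le h_j,\ \sum_jc_jz_j^2\le b\Big\},\qquad c_j\ge0,\tag{5}$$
within an absolute constant. The same holds with $N(Gz)$ in place of $\|Gz\|$, since $N$ is within a constant factor of a Euclidean seminorm.

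**Theorem 2.** *There are an absolute constant $C$ and a polynomial-time algorithm that approximates $\overline F$ within $C\sqrt\Lambda$ on every $\Lambda$-instance.*

**Proof.** 1°. *Expansion.* Let $X^0$ use the lower endpoints for positive examples and the upper endpoints for negative ones. Put $l=w(X^0)$. Since $F$ is scale-invariant, we take $\|l\|$ as the unit of length.

Let $Y=\operatorname{diag}(y)$ and $R_{ik}=2\Delta_{ik}$. The possible matrices are $X=X^0+YE$ with $0\le E\le R$ entrywise. Put
$$\delta(E)=E^T\mu,\qquad r=\delta(R),\qquad D(E)=1+\|\delta(E)\|^2.$$
Then $w=l+\delta(E)$, $\|r\|\le\Lambda$, and $D(E)\le\|w\|^2\le2D(E)$. Also, $Xw=X^0l+Q_1(E)+YQ_2(E)$, where
$$Q_1(E)=X^0\delta(E)+YEl,\qquad Q_2(E)=E\delta(E).$$
Define
$$F_0=N(X^0l),\qquad F_1=\max_E\frac{N(Q_1(E))}{D(E)},\qquad F_2=\max_E\frac{\|Q_2(E)\|_\mu}{D(E)}.$$
By (1), $\overline F\le F_0+F_1+\sqrt3F_2$.

2°. *Each $F_j$ is $O(\overline F)$.* Clearly $F_0\le\overline F$. Let $P(s)$ be the vector $Xw$ corresponding to $sE$. For $0\le s\le1$, we have $N(P(s))\le2\overline FD(E)$. Moreover,
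$$Q_1=-3P(0)+4P(\tfrac12)-P(1),\qquad YQ_2=2P(0)-4P(\tfrac12)+2P(1).$$
Since $Y$ preserves $N$, both $N(Q_1(E))$ and $N(Q_2(E))$ are at most $16\overline FD(E)$. In particular, $F_1\le16\overline F$.

To bound $F_2$, we must pass from $N$ to the uncentered norm. Put $K=EE^T$ and $p=Q_2(E)=K\mu$. Given signs $\zeta_i$, split $E=E'+E''$ into the rows with $\zeta_i=1$ and the rows with $\zeta_i=-1$. Then
$$2\big(Q_2(E')-Q_2(E'')\big)=\sum_i\zeta_iv^{(i)},\qquad v^{(i)}=p_ie_i+\mu_iKe_i.$$
The left side has seminorm at most $64\overline FD(E)$. The entries of $K$ are nonnegative, so the mean of $Ke_i$ over the class of $i$ is at most $p_i$. Thus $(v^{(i)})^\circ_i\ge(1-2\mu_i)p_i\ge p_i/3$, and (2) gives $F_2\le192\overline F$.

It now suffices to approximate $F_1$ and $F_2$ within $O(\sqrt\Lambda)$. Below, $\rho$ ranges over the powers of two in $[1,2\Lambda]$. For every $0\le\delta\le r$, some such $\rho$ satisfies
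$$\|\delta\|\le\rho,\qquad\rho^2\le4(1+\|\delta\|^2).\tag{6}$$

3°. *The linear term.* Let $Z_\rho$ consist of the matrices $z$ with $|z_{ik}|\le1$ and
$$\sum_{i,k}\mu_iR_{ik}r_kz_{ik}^2\le\Lambda\rho^2.$$
Write $R\odot z$ for the entrywise product. By (5), we can approximate
$$G_1=\max_\rho\ \rho^{-2}\max_{z\in Z_\rho}N(Q_1(R\odot z))$$
within a constant.

Let $E=R\odot z$ with $0\le z\le1$, and choose $\rho$ by (6). The constrained sum is at most $\langle r,\delta(E)\rangle\le\Lambda\rho^2$. Hence $F_1\le4G_1$.

Conversely, let $z\in Z_\rho$, let $z'$ be its positive or its negative part, and put $E=(R\odot z')/\sqrt\Lambda$. By the Cauchy–Schwarz inequality,
$$\|\delta(E)\|^2\le\Lambda^{-1}\sum_kr_k\sum_i\mu_iR_{ik}z_{ik}^2\le\rho^2.$$
So $N(Q_1(E))\le2\rho^2F_1$. Since $Q_1$ is linear, we get $G_1\le4\sqrt\Lambda F_1$.

4°. *A lower bound for the quadratic term.* For a nonempty set $S$ of examples, let $R_S$ be $R$ with the rows outside $S$ replaced by zeros. Put $\mu(S)=\sum_{i\in S}\mu_i$ and
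$$\Gamma(S)=\max_{0\le\delta\le r}\frac{\|R_S\delta\|_\mu}{1+\|\delta\|^2}.$$
Since $R\ge0$, allowing $|\delta_k|\le r_k$ does not change this maximum. Thus (5) and (6) approximate $\Gamma(S)$ within a constant. We claim that
$$\min\big(\Gamma(S),\mu(S)^{-1/2}\big)\le8F_2.\tag{7}$$

Let $\delta^*$ attain $\Gamma(S)$. Scale the columns of $R$ to get $0\le E^*\le R$ with $\delta(E^*)=\delta^*$. Put $\sigma=\delta(R_S)$ and $E=(E^*+R_S)/2$. Then
$$Q_2(E)\ge\tfrac14(R_S\delta^*+R_S\sigma)\ \text{ entrywise},\qquad D(E)\le1+\|\delta^*\|^2+\|\sigma\|^2.$$
Also, $\|\sigma\|^2=\sum_{i\in S}\mu_i(R\sigma)_i\le\mu(S)^{1/2}\|R_S\sigma\|_\mu$. The norm of a sum of two nonnegative vectors is at least the average of their norms. Therefore
$$8\|Q_2(E)\|_\mu\ge\Gamma(S)(1+\|\delta^*\|^2)+\mu(S)^{-1/2}\|\sigma\|^2,$$
which proves (7).

5°. *An upper bound for the quadratic term.* Fix a class, of size $m$. Number its examples so that the values $g_i=(Rr)_i$ are nonincreasing, and let $S_j=\{1,\dots,j\}$. We can approximate
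$$t=\max_{1\le j\le m}\min\big(\Gamma(S_j),\sqrt{m/j}\big)$$
within a constant, and $t\le8F_2$ by (7).

Take any possible $E$. Put $\delta=\delta(E)$, and let $p$ be the restriction of $Q_2(E)$ to this class. We show that
$$\|p\|_\mu\le(1+\sqrt\Lambda)\,t\,D(E).\tag{8}$$
We have $0\le p_i\le(R\delta)_i\le g_i$ and $\sum_i\mu_ip_i\le\|\delta\|^2$. If $t\ge\sqrt m$, then (8) follows from $\|p\|_\mu\le\sqrt m\sum_i\mu_ip_i$.

Otherwise, let $j$ be the largest index with $\sqrt{m/j}>t$. Then $\Gamma(S_j)\le t$, so the part of $p$ inside $S_j$ has norm at most $tD(E)$. If $j=m$, we are done.

If $j<m$, then $\sqrt{m/j}\le2t$. Substituting $r/\Lambda$ into the definition of $\Gamma(S_j)$ gives
$$t\ge\Gamma(S_j)\ge\sqrt{j/m}\cdot\frac{g_j}{2\Lambda},$$
so $g_j\le4\Lambda t^2$. The part of $p$ outside $S_j$ therefore has squared norm at most
$$g_j\|\delta\|^2\le4\Lambda t^2\|\delta\|^2\le\Lambda t^2D(E)^2.$$
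This proves (8).

If $t^+$ and $t^-$ are the values of $t$ for the two classes, we obtain
$$(t^++t^-)/16\le F_2\le(1+\sqrt\Lambda)(t^++t^-).$$
This is the required approximation of $F_2$. ∎

## 3 In General, These Approximation Factors Are Hard to Improve

*Motivations.* The factor in Theorem 1 does not tend to 1 when the errors tend to 0, and the factor in Theorem 2 grows with $\Lambda$. It is natural to ask whether better algorithms could avoid this.

For small errors, we use a theorem of Briët, Regev, and Saket [2, Theorem 1.3], stated in its dual form: for every $\varepsilon>0$, it is NP-hard to approximate
$$\|A\|_{\infty\to2}=\max_{|z_k|\le1}\|Az\|$$
within $\sqrt{\pi/2}-\varepsilon$.

**Theorem 3.** *Fix $\Lambda>1$ and $1\le\alpha<\sqrt{\pi/2}$. For every sufficiently small rational $\Delta>0$, approximating $\overline F$ within $\alpha$ is NP-hard on outlier-free $\Lambda$-instances in which all $\Delta_{ik}=\Delta$, all $\widetilde w_k=1$, and $F(\widetilde X)=0$.*

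**Proof.** Let $A$ be a nonzero $m\times h$ matrix with rows $A_i$, scaled so that $\max|A_{ik}|=1$. Then $\|A\|_{\infty\to2}\ge1$. Put $d=2h$ and $L=\lceil3hm/\Delta\rceil$.

For each $i$ and each sign, take $2L$ positive examples with the nominal value
$$(1,\dots,1)\pm L\cdot(A_i,-A_i).$$
Take three negative examples with the nominal value 0. Let all error bounds equal $\Delta$.

Here $\widetilde w=(1,\dots,1)$, and $\widetilde X\widetilde w$ is constant on each class. So $F(\widetilde X)=0$. The data are outlier-free because $L\le(4Lm-1)/2$. The vector $w$ ranges over the whole cube $[1-2\Delta,1+2\Delta]^{2h}$, so for small $\Delta$ we have a $\Lambda$-instance.

Let $z$ be the first half of $w$ minus its second half. This vector ranges over $[-4\Delta,4\Delta]^h$, and
$$N(\widetilde Xw)=\beta L\|Az\|,\qquad\beta=\sqrt{\frac{4L}{4Lm-1}}\ge\frac1{\sqrt m}.$$
Each entry of $(X-\widetilde X)w$ is at most $4h\Delta$ in absolute value. By (1) and the choice of $L$,
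$$N((X-\widetilde X)w)\le10h\Delta\le\Delta\cdot4\Delta\beta L\|A\|_{\infty\to2}.$$
It follows that
$$\frac{1-\Delta}{(1+2\Delta)^2}\|A\|_{\infty\to2}\le\frac{h\,\overline F}{2\Delta\beta L}\le\frac{1+\Delta}{(1-2\Delta)^2}\|A\|_{\infty\to2}.$$
For small $\Delta$, an approximation of $\overline F$ within $\alpha$ thus approximates $\|A\|_{\infty\to2}$ within a constant below $\sqrt{\pi/2}$. ∎

*Large uncertainty: the hypothesis.* Consider a weighted undirected graph with random-walk operator $T$ and stationary distribution $\omega$. Inner products are taken with respect to $\omega$. The *expansion* of a set $S$ is $1-\langle1_S,T1_S\rangle/\omega(S)$.

The Small-Set Expansion Hypothesis (SSEH) [11] is the following unproved statement. For every $\nu>0$, there is a $\beta>0$ for which it is NP-hard to decide whether some set of measure $\beta$ has expansion at most $\nu$, or all such sets have expansion at least $1-\nu$.

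We need the following consequence of [12, Theorem 3.5]. Under SSEH, there is a constant $c\in(0,1)$ such that, for every integer $q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish between two cases:

- *Yes:* some $S$ has $\omega(S)=1/q$ and $\langle1_S,T1_S\rangle\ge1/(2q)$.
- *No:* every $S$ has $\langle1_S,T1_S\rangle\le\omega(S)^{1+c}+\gamma$.

To get this form, fix the noise parameter in [12] so that the expansion in the first case is at most $1/2$. Then use Gaussian hypercontractivity: at correlation $\varrho$, a set of measure $x$ has noise stability at most $x^{2/(1+\varrho)}$.

*Large uncertainty: main idea.* Errors in a small group of examples can shift $w$ towards this very group, which then stands out in the projection onto $w$. Such groups correspond to small non-expanding sets. The closest earlier use of SSEH that we know is the constant-factor hardness of sparse principal component analysis [4]. To reach the exponent $1/2$, we first amplify the gap by taking a power of $T$.

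**Theorem 4.** *Assume SSEH. For every $\varepsilon\in(0,1/2)$ and every sufficiently large $\Lambda$, approximating $\overline F$ within $\Lambda^{1/2-\varepsilon}$ is NP-hard on outlier-free $\Lambda$-instances with $F(\widetilde X)=0$.*

**Proof.** 1°. *Powering.* Assume $\gamma\le1$. Define
$$b_0=\tfrac12,\quad b_{t+1}=b_t+\tfrac c4(1-b_t),\qquad\gamma_0=0,\quad\gamma_{t+1}=2\gamma_t+5^t\sqrt\gamma.$$
We claim that in the no case, every function $f$ with values in $[0,1]$ satisfies
$$\|T^tf\|\le5^t(\mathbb Ef)^{b_t}+\gamma_t.\tag{9}$$
This is clear for $t=0$, and also for $f=0$.

For the induction step, put $x=\mathbb Ef>0$ and $\tau=x^{c/4}$. Write
$$Tf=\tau f_1+f_2,\qquad f_1=\min(Tf/\tau,1),\quad f_2=\max(Tf-\tau,0).$$
Both functions take values in $[0,1]$, and $\mathbb Ef_1\le x/\tau$.

The set $S=\{f>\tau\}\cup\{Tf>\tau\}$ has measure at most $2x/\tau$. From $f\le\tau+1_S$, we get $f_2\le1_S\cdot T1_S$. Thus
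$$\mathbb Ef_2\le(2x/\tau)^{1+c}+\gamma\le4x^{1+c/2}+\gamma.$$
Applying (9) to $f_1$ and $f_2$ gives
$$\|T^{t+1}f\|\le5^tx^{b_{t+1}}+4\cdot5^tx^{b_t(1+c/2)}+5^t\sqrt\gamma+2\gamma_t.$$
Since $b_t\ge1/2$, we have $b_t(1+c/2)\ge b_{t+1}$. This completes the induction.

We now choose the parameters in the following order:

- Put $\theta=\varepsilon/3$, choose $t$ with $b_t\ge1-\theta$, and put $K=5^t$. These do not depend on $\Lambda$.
- Put $\lambda=1/(\lfloor\Lambda\rfloor-1)\le1/2$ and $q=\lambda^{-2}$.
- Choose $\gamma$ so small that $\gamma_t\le\lambda^3$.

In the yes case, Jensen's inequality for the spectral measure of the unit vector $1_S/\lambda$ gives $\|T^t1_S\|\ge2^{-t}\lambda$.

2°. *Equalizing the weights.* Let the graph have $v$ vertices. Represent them by consecutive subintervals of $[0,1]$, with lengths given by $\omega$. Let $P$ be the operator that averages over these subintervals and then applies $T^t$. Let $\Pi$ average over each of $m=4^{t+2}qv$ equal cells. Then $W=\Pi P\Pi$ is a symmetric, doubly stochastic $m\times m$ matrix, computable in polynomial time.

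For $f\in\mathbb R^m$, write $\mathbb Ef$ for the mean of its entries and $|f|=\sqrt{\mathbb Ef^2}$. Averaging preserves means and the range $[0,1]$, and does not increase norms. So in the no case,
$$|Wf|\le K(\mathbb Ef)^{1-\theta}+\lambda^3\quad\text{for all }f\in[0,1]^m.\tag{10}$$

In the yes case, let $S'$ consist of the cells contained in $S$. At most $v$ cells straddle a boundary between vertices. Hence $1_S-1_{S'}$ and $P1_{S'}-\Pi P1_{S'}$ both have norm at most $\sqrt{v/m}=2^{-t-2}\lambda$. Therefore
$$\mathbb E1_{S'}\le\lambda^2,\qquad|W1_{S'}|\ge2^{-t-1}\lambda.\tag{11}$$

Finally, replace each entry $W_{ik}$ by a $2\times2$ block of entries $W_{ik}/2$, and denote the new size again by $m$. This preserves (10) and (11), and makes all entries at most $1/2$.

3°. *The interval data.* Take $d=m$ features and three negative examples equal to 0 exactly. Take $m$ positive examples with
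$$X_{ik}\in[\lambda,\ \lambda+mW_{ik}].$$
Write $X_{ik}=\lambda+mW_{ik}\xi_{ik}$ with $0\le\xi_{ik}\le1$. Then
$$w_k=\lambda+\delta_k,\qquad\delta_k=\sum_iW_{ik}\xi_{ik}\in[0,1].$$
Since $1+1/\lambda\le\Lambda$, this is a $\Lambda$-instance. It is outlier-free, because $\widetilde w_k\ge1/2$ and the nominal deviations from the class means are at most $|mW_{ik}-1|/2\le(m-1)/4$.

Put $p_i=\sum_kW_{ik}\xi_{ik}w_k$. On the positive class, $Xw$ equals $mp$ plus a constant. Thus
$$F^2=\frac m{m-1}\cdot\frac{|p|^2-(\mathbb Ep)^2}{|w|^4}.\tag{12}$$
We also have
$$0\le p\le Ww\le2,\qquad|\delta|^2\le\mathbb Ep=\mathbb E(\delta w)\le|w|^2.\tag{13}$$
For the nominal data, all $\xi_{ik}=1/2$. Then $p$ is constant, so $F(\widetilde X)=0$.

4°. *The yes case.* Take $\xi_{ik}=1$ for $i\in S'$ and $\xi_{ik}=0$ otherwise. Then $\delta=W1_{S'}$, so $|\delta|\le\lambda$ and $|w|\le2\lambda$. Since $p$ vanishes outside $S'$, we have $\mathbb Ep\le\lambda|p|$. By (11) and (13),
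$$|p|\ge|\delta|^2/\lambda\ge4^{-t-1}\lambda.$$
Now (12) gives
$$\overline F\ge\frac{|p|}{2|w|^2}\ge\frac{4^{-t}}{32}\,\lambda^{-1}.$$

5°. *The no case.* Take any $\xi$. Put $\rho=|w|\ge\lambda$ and $s=2K\rho\lambda^{-3\theta}$. Let $J=\{i:(Ww)_i>s\}$ and $a=\mathbb E1_J$. By the symmetry of $W$ and by (10),
$$sa\le\mathbb E(w\cdot W1_J)\le\rho\,(Ka^{1-\theta}+\lambda^3).$$
If $a>\lambda^3$, the right side is strictly less than $sa$, which is impossible. So $a\le\lambda^3$.

By (13), $|p|^2\le s\,\mathbb Ep+4a\le s\rho^2+4\lambda^3$. Hence (12) gives
$$F^2\le\frac{4K\lambda^{-3\theta}}\rho+\frac{8\lambda^3}{\rho^4}\le12K\lambda^{-1-\varepsilon}.$$

The values of $\overline F$ in the two cases thus differ by a factor of at least $c_\varepsilon\lambda^{-1/2+\varepsilon/2}$, where $c_\varepsilon>0$ does not depend on $\Lambda$. For large $\Lambda$, this exceeds $\Lambda^{1/2-\varepsilon}$. ∎

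## 4 Conclusion

Let $\alpha^*(\Lambda)$ be the infimum of the factors within which the worst-case FSM of outlier-free $\Lambda$-instances can be approximated in polynomial time, for the linear kernel. If P $\ne$ NP, then Theorems 1 and 3 give
$$\alpha^*(\Lambda)=\sqrt{\pi/2}+O(\Lambda-1)\quad\text{as }\Lambda\downarrow1.$$
So, however small the positive error bounds are, an overestimation of about 25% cannot in general be avoided efficiently. In particular, no efficient method can be asymptotically exact at all perfect fits in the way that the linearization of [10] is at regular points.

If SSEH also holds, then Theorems 2 and 4 give
$$\alpha^*(\Lambda)=\Lambda^{1/2+o(1)}\quad\text{as }\Lambda\to\infty.$$

We have not determined $\alpha^*(\Lambda)$ exactly for any fixed $\Lambda>1$, and we do not know whether SSEH can be removed from Theorem 4. Our algorithms do not cover nonlinear kernels or the best-case value of FSM.
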